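\documentclass{elsart}

\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\def\Rset{{\mathbb{R}}}
\def\d{\mathrm{d}}
\def\B{{\mathsf{B}}}
\def\G{{\mathcal{G}}}
\def\Ex{{\mathcal{E}}}
\def\kl{{\mathrm{kl}}}
\def\hs{{\mathrm{HS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{On localized asymptotic minimizers in R\'enyi entropic uncertainty principles with an index at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zozor and Vignat exhibited non-Gaussian wave packets that reach the entropic uncertainty bound as the dimension $n$ grows, and asked which wave packets do so. We answer this question for conjugated R\'enyi indices one of which is at least $2$, and for wave packets localized in position and momentum balls whose radii satisfy $RR'=O(n)$. No symmetry is assumed. The bound is reached if and only if the correlation with some Gaussian is not exponentially small, and the condition on $RR'$ cannot be relaxed. This follows from an inverse theorem for the sharp Hausdorff--Young inequality with $1<p\le4/3$. If a function supported in the first ball attains Beckner's constant on the second ball up to a factor $e^{-K}$, $K\ge1$, then its modulus has correlation at least $e^{-CK\Lambda}$ with a Gaussian, where $\Lambda=\log(2+(n+RR')/K)$ and $C$ depends only on $p$. This exponent is optimal up to the value of $C$. For the function itself we obtain $e^{-CK\Lambda^3}$. The main step is an inverse theorem of the same kind for the sharp Young inequality.
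\end{abstract}

\begin{keyword}
Entropic uncertainty relation, R\'enyi entropy, Hausdorff--Young and Young inequalities, inverse theorem, Fisher information.
\end{keyword}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Take a normalized wave packet $\Psi_n$ on $\Rset^n$, with Fourier transform $\widehat\Psi_n(u)=(2\pi)^{-n/2}\int\Psi_n(x)e^{-\imath u^tx}\d x$. Let $X_n$ and $\widetilde X_n$ have probability density functions (pdfs) $|\Psi_n|^2$ and $|\widehat\Psi_n|^2$. For $1<p<2$ and $\frac1p+\frac1q=1$, their R\'enyi entropies obey
\begin{equation}\label{UP}
U_p(\Psi_n)=\frac{H_{p/2}(X_n)+H_{q/2}(\widetilde X_n)}{n}\ \ge\ b_p=\log(2\pi)+\frac{\log p}{p-2}+\frac{\log q}{q-2}.
\end{equation}
This is the logarithmic form of Beckner's sharp Hausdorff--Young inequality \cite{Bec}, and its limit as $p\to2$ is the Shannon relation of Bialynicki-Birula and Mycielski \cite{BM}. Equality holds exactly for the \emph{Gaussians} \cite{Lie}, by which we mean the functions $\exp(-x^tQx+v^tx+c)$ with $Q$ real positive definite and $v,c$ complex.

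Zozor and Vignat \cite{ZV} showed that Student-t wave packets reach the bound in the limit $n\to\infty$, and observed the same effect numerically for Student-r ones. They pointed out that it is explained neither by convergence in distribution to a Gaussian nor by closeness in the Kullback--Leibler sense, and they asked for the minimal conditions under which it occurs. In analytic terms, one has to describe the functions that attain Beckner's constant up to a factor $e^{-o(n)}$.

We show that, for $1<p\le4/3$ and for localized wave packets, the answer is given by the \emph{Gaussian correlation}
\begin{equation}\label{Gdef}
\G(\Psi)=\sup_{G\ \mathrm{Gaussian}}\frac{\left|\int\Psi G\right|}{\|\Psi\|_p\|G\|_q}\ \le1 .
\end{equation}
Suppose that $\Psi$ is supported in a ball of radius $R$, and that the restriction of $\widehat\Psi$ to a ball of radius $R'$ attains Beckner's constant up to a factor $e^{-K}$, with $K\ge1$. Theorem~\ref{main} states that
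\[
\G(|\Psi|)\ge e^{-CK\Lambda},\qquad \G(\Psi)\ge e^{-CK\Lambda^3},\qquad \Lambda=\log\Big(2+\frac{n+RR'}{K}\Big),
\]
where $C$ depends only on $p$. Here $K$ may be bounded, of order $o(n)$, or anything else. As a consequence, a sequence localized with $RR'=O(n)$ satisfies $U_p(\Psi_n)\to b_p$ if and only if $\G(\Psi_n)\ge e^{-o(n)}$ (Theorem~\ref{asym}). The range $p\le4/3$ means that the larger index $q/2$ is at least $2$, so the collision entropy is included. The Shannon case and the range $4/3<p<2$ are not treated.

The closest earlier work is that of Christ \cite{Chr14,Chr19}. He proved that functions which are nearly extremal for the Hausdorff--Young or Young inequality are close to Gaussians; see \cite{BC,Amm} for Brascamp--Lieb inequalities. These estimates concern a fixed dimension and a ratio close to the optimal one. For smaller ratios, \cite{Chr14} obtains arithmetic structure from Freiman's theorem, with bounds that depend on the dimension. For the related entropy power inequality, there are quantitative results under a Poincar\'e inequality or log-concavity \cite{KM,EM}, and a general qualitative result in fixed dimension \cite{EGK}. Gaussian mixtures appear as the high-dimensional near-extremizers of the logarithmic Sobolev inequality in \cite{ELS}.

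Our proof uses the entropic form of Young's inequality and its heat flow proof \cite{CC}, the Hermite expansion of score functions introduced by Brown \cite{Bro} (see also \cite{Bar}), and a penalized minimization in the spirit of Gowers, Green, Manners and Tao \cite{GGMT}. Its central step is an information count for three \emph{dependent} random vectors (Lemma~\ref{window}).

We proceed in three stages.
\begin{itemize}
\item In Section~\ref{sec:Renyi} we express the gap in (\ref{UP}) through norms, give the easy half of the characterization, and pass to Young's inequality.
\item In Section~\ref{sec:Young} we prove the inverse theorem for Young's inequality, for all exponents in $(1,\infty)$.
\item In Section~\ref{sec:asym} we deduce the main results, show that the logarithm and the localization are needed, and discuss in what sense a Gaussianization takes place.
\end{itemize}

Throughout, $B_R$ is the centered ball of radius $R$ and $\gamma_a$ is the centered Gaussian pdf with covariance $aI$. The letters $C,c$ denote positive constants that depend only on the exponents.

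%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The deficit in the R\'enyi uncertainty relation}\label{sec:Renyi}

Beckner's inequality reads $\|\widehat\Psi\|_q\le\B\|\Psi\|_p$, with $\B=(2\pi/p)^{-n/2p}(2\pi/q)^{n/2q}$. Since $\log\|\Psi_n\|_p=\frac{2-p}{2p}H_{p/2}(X_n)$, and likewise for $\widehat\Psi_n$, we have as in \cite{ZV}
\begin{equation}\label{deficit}
U_p(\Psi_n)-b_p=\frac{2p}{2-p}\,\frac{\Delta(\Psi_n)}{n},\qquad \Delta(\Psi)=\log\frac{\B\|\Psi\|_p}{\|\widehat\Psi\|_q}.
\end{equation}

\begin{lemma}\label{easy}
For $1<p<2$ and $0\ne\Psi\in L^p$, one has $\Delta(\Psi)\le-\log\G(\Psi)$.
\end{lemma}

\begin{proof}
Every Gaussian $G$ is the Fourier transform of a Gaussian $G'$, and $\|G\|_q=\B\|G'\|_p$. Hence $|\int\Psi G|=|\int\widehat\Psi G'|\le\|\widehat\Psi\|_q\|G\|_q/\B$.
\end{proof}

For the converse we use Young's inequality in geometric form. Let $c_1,c_2,c_3\in(0,1)$ have sum $2$. Project the canonical basis of $\Rset^3$ on the plane orthogonal to the unit vector $(\sqrt{1-c_i})_i$, and normalize. This gives pairwise non-parallel unit vectors $\omega_i\in\Rset^2$ with
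\[
\sum_ic_i\omega_i\omega_i^t=I_2,\qquad\sum_i\alpha_i\omega_i=0,\qquad\alpha_i=\sqrt{c_i(1-c_i)}.
\]
For $x\in\Rset^2\otimes\Rset^n$, let $x_i\in\Rset^n$ be its component along $\omega_i$, and $x_{i\perp}$ its component along a unit vector orthogonal to $\omega_i$. Then $\sum c_i|x_i|^2=|x|^2$ and $\sum\alpha_ix_i=0$. The sharp Young inequality \cite{Bec,BL}, in the normalization of \cite{Bal}, states that for pdfs $\mu_i$ on $\Rset^n$
\begin{equation}\label{Young}
\mathcal Y(\mu_1,\mu_2,\mu_3)=\int_{\Rset^{2n}}\prod_i\mu_i(x_i)^{c_i}\,\d x\le1,
\end{equation}
with equality when all $\mu_i$ equal $\gamma_1$. The next lemma is essentially an observation of Beckner (see \cite[Section 1]{Chr14}). It is the source of the restriction $p\le4/3$.

\begin{lemma}\label{reduction}
Let $1<p\le4/3$ and $(c_1,c_2,c_3)=(1/p,1/p,2/q)$. If $\|f\|_p=1$, there is a pdf $\mu_3$ such that $\mathcal Y(|f|^p,|f|^p,\mu_3)\ge e^{-2\Delta(f)}$.
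\end{lemma}

\begin{proof}
Let $t\in(1,2]$ be conjugated to $q/2$. Beckner's inequality for $f*f\in L^t$ gives $e^{-2\Delta(f)}\le\beta\,\||f|*|f|\|_t$, with $\beta=\beta(n,p)$ and with equality for positive Gaussians. Since $x_3$ is a multiple of $x_1+x_2$, duality gives $\max_{\mu_3}\mathcal Y=\beta'\,\||f|*|f|\|_t$ with $\beta'=\beta'(n,p)$. For $f=\gamma_1^{1/p}$ both left-hand sides equal $1$, so $\beta=\beta'$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Near equality in Young's inequality}\label{sec:Young}

In this section the $c_i\in(0,1)$ are arbitrary with sum $2$. We write $H$ for the Shannon entropy, $I(\cdot\,;\cdot)$ for the mutual information and $D_\kl$ for the Kullback--Leibler divergence.

\begin{theorem}\label{invYoung}
Let $K\ge1$ and $\mathcal Y(\mu_1,\mu_2,\mu_3)\ge e^{-K}$, where $\mu_1$ and $\mu_2$ vanish outside $B_R$. For every $a_0>0$ there are a pdf $\nu$ and a Gaussian pdf $\gamma$ such that
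\[
D_\kl(\nu\,\|\,\mu_1*\gamma_{a_0})+D_\kl(\nu\,\|\,\gamma)\le CK\log\Big(2+\frac{n+R^2/a_0}{K}\Big).
\]
\end{theorem}

The proof occupies the rest of the section. For random vectors we put $\langle\xi,\xi'\rangle=E[\xi^t\xi']$ and $\|\xi\|=\langle\xi,\xi\rangle^{1/2}$. The expression ``within $\eta$ of'' refers to this norm.

\subsection{Fisher information along the heat flow}

We first recall some classical facts; see \cite{DCT,Bar,GSV}. Let $Z^a=Z+W^a$, where $W$ is a standard Brownian motion independent of $Z$. Let $O,O'$ be side information such that the increments of $W$ after time $a$ are independent of $(Z^a,O,O')$. The score $\rho^a_O$ is the gradient of the logarithm of the conditional pdf of $Z^a$ given $O$, evaluated at $Z^a$. Its covariance matrix, finite in all our uses, is denoted by $J(a|O)$. For $b>a$,
\begin{gather}
\rho^b_O=E[\rho^a_O\,|\,Z^b,O]=-\frac{E[W^b-W^a\,|\,Z^b,O]}{b-a},\qquad
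\rho^a_O=E[\rho^a_{O,O'}\,|\,Z^a,O],\label{proj}\\
I(O';Z^a\,|\,Z^b,O)=\frac12\int_a^b\tr\big[J(s|O,O')-J(s|O)\big]\,\d s.\label{deBruijn}
\end{gather}
In particular, side information increases $J$. Without side information, we have $(\Cov Z+aI)^{-1}\le J(a)\le I/a$. If $U=\theta^{-1/2}Z+N$, with $N$ standard Gaussian and independent of $(Z,O)$, the formula of \cite{GSV} relating information and mean-square error gives
\begin{equation}\label{mmse}
\|Z-E[Z|U,O]\|^2\le2\theta\,I(U;Z|O)\le\|Z-E[Z|O]\|^2 .
\end{equation}

Put $\Phi_h(J)=J(I+hJ)^{-1}$. With $h=b-a$ and $J=J(a|O)$, (\ref{proj}) shows that $\rho^b_O$ is the conditional expectation, given $(Z^b,O)$, of
\begin{equation}\label{Stamvec}
(I+hJ)^{-1}\big(\rho^a_O-J(W^b-W^a)\big).
\end{equation}
This vector has covariance $\Phi_h(J)$, whence Stam's inequality
\begin{equation}\label{Stam}
J(b|O)\le\Phi_{b-a}(J(a|O)).
\end{equation}
Without side information we call
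\[
V(a,b)=\tr\big[\Phi_{b-a}(J(a))-J(b)\big]\ge0
\]
the \emph{defect}. It vanishes when $Z$ is Gaussian. The maps $\Phi_h$ form a semigroup, and $\tr\Phi_h$ has gradient $(I+hJ)^{-2}$. Therefore, for $a\le b\le b'$,
\begin{equation}\label{additive}
(b/b')^2\,V(a,b)+V(b,b')\le V(a,b')\le V(a,b)+V(b,b').
\end{equation}

Now let $X$ take values in $\Rset^{2n}$, and put $Y^a=X+W^a$ and
\[
\delta(X)=\sum_ic_iH(X_i)-H(X).
\]
Applying (\ref{Young}) to the marginals and using Jensen's inequality gives $\delta\ge0$. Let $\sigma^a$ be the score of $Y^a$. Let $\rho_i^a$, $J_i(a)$ and $V_i(a,b)$ be the score, Fisher matrix and defect of $Y_i^a$. The component $\sigma_i^a$ is the score of $Y^a_i$ given $Y^a_{i\perp}$. By (\ref{proj}),
\[
d(a):=\sum_ic_i\|\sigma_i^a-\rho_i^a\|^2=\|\sigma^a\|^2-\sum_ic_i\tr J_i(a).
\]
As in \cite{CC}, de Bruijn's identity shows that $\delta(Y^a)$ has derivative $-d(a)/2$. Thus $\delta(Y^a)$ is nonincreasing and
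\begin{equation}\label{intd}
\int_0^\infty d(a)\,\d a\le2\delta(X).
\end{equation}

\subsection{Choice of a coupling}

We call $X$ \emph{regular} if it is the sum of a bounded vector and an independent Gaussian vector with covariance $I_2\otimes Q$, $Q>0$, and if
\begin{equation}\label{gap}
\Var g_1(X_1)\le C_0\sum_iE\,|g_i(X_i)-g_1(X_1)|^2
\end{equation}
for all square integrable $g_1,g_2,g_3$. Here $C_0$ is the constant produced by the next proof; it depends only on the $c_i$. By summation, (\ref{gap}) extends to matrix-valued functions. Regularity and $\delta$ are invariant under the maps $I_2\otimes M$ with $M$ invertible.

\begin{lemma}\label{coupling}
Under the assumptions of Theorem~\ref{invYoung}, there is $X^\circ$ with $|X^\circ_1|,|X_2^\circ|\le R$ and $D_\kl(X_1^\circ\|\mu_1)\le CK$, such that $X=X^\circ+\sqrt{a_0}\,N$ is regular and $\delta(X)\le CK$. Here $N$ is an independent standard Gaussian vector.
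\end{lemma}

\begin{proof}
On the bounded pdfs supported in $\{|x_1|,|x_2|\le R\}$, consider
\[
\tau(X)=\delta(X)+\frac14\sum_ic_iD_\kl(X_i\|\mu_i)\ge0 .
\]
Restrict $\prod\mu_i(x_i)^{c_i}$ to the set where all $\mu_i(x_i)$ lie in $[1/M,M]$. For large $M$ the remaining mass $m$ is at least $e^{-K}/2$. The normalized restriction satisfies $\delta+\sum c_iD_\kl(X_i\|\mu_i)=-\log m$, so $\inf\tau\le K+1$.

Choose $X^{(k)}$ with $\tau(X^{(k)})\le\inf\tau+1/k$, converging in law to some $X^\circ$. The divergence is lower semicontinuous. The entropies converge once the Gaussian noise is added, and this noise does not increase $\delta$. This proves the two bounds.

Let the $g_i$ be bounded and continuous, and let $g$ be $g_1(x_1)$ minus its mean under $X^{(k)}$. For small $t$, multiply the pdf of $X^{(k)}$ by $1+tg$ and by $1-tg$. The average of the two values of $\tau$ is
\[
\tau(X^{(k)})+\frac{t^2}{2}\Big(\Var g-\frac34\sum_ic_i\Var E[g\,|\,X_i^{(k)}]\Big)+O(t^4),
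\]
uniformly in $k$, and it is at least $\tau(X^{(k)})-1/k$. Moreover, $\Var E[g|X_i^{(k)}]\ge\Var g-E|g_i-g_1|^2$ and $\sum c_i=2$. Letting $k\to\infty$ and then $t\to0$, we obtain (\ref{gap}) for $X^\circ$ with constant $3/2$. It extends by density to square integrable functions.

Finally, write $g_i(X_i)=\bar g_i(X_i^\circ)+\tilde g_i$, where $\bar g_i$ is the conditional mean given $X^\circ$. Both sides of (\ref{gap}) split accordingly. For the second parts, the Hermite expansion in $N$ gives $|\langle\tilde g_1,\tilde g_2\rangle|\le|\omega_1^t\omega_2|\,\|\tilde g_1\|\|\tilde g_2\|$. Hence $(1-(\omega_1^t\omega_2)^2)\|\tilde g_1\|^2\le\|\tilde g_1-\tilde g_2\|^2$, and (\ref{gap}) holds for $X$.
\end{proof}

For a regular vector with small $d(a)$, the nonlinear part of each score hardly depends on the noise.

\begin{lemma}\label{Hermite}
Let $X$ be regular, $1\le a\le2$, and $\ell_i=\rho_i^a+J_i(a)Y_i^a$. Then
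\[
\|\ell_i-E[\ell_i|X]\|^2+\|J_i(a)-J_j(a)\|_\hs^2\le C\,d(a).
\]
\end{lemma}

\begin{proof}
By scaling we may take $a=1$. Given $X$, expand $\rho_i^1=\sum_{k\ge0}\rho_{i,k}$ in orthonormal Hermite polynomials of $W_i^1$, with coefficient tensors $T_{i,k}(X_i)$. Since $\sum\alpha_i\sigma^1_i=0$,
\[
Cd(1)\ge\Big\|\sum_i\alpha_i\rho_i^1\Big\|^2=\sum_{k\ge0}E\,\Big|\sum_i\alpha_i\,\omega_i^{\otimes k}\otimes T_{i,k}\Big|^2 .
\]
For $k\ge2$ the three tensors $\omega_i^{\otimes k}$ are linearly independent, and their Gram matrix tends to the identity as $k\to\infty$. Hence $\sum_{k\ge2}\|\rho_{i,k}\|^2\le Cd(1)$.

For $k=1$ write $\rho_{i,1}=-A_i(X_i)W_i^1$, so that $EA_i=J_i(1)$. Up to a factor, the only linear relation between the $\omega_i$ is $\sum\alpha_i\omega_i=0$. Hence $E\|A_i-A_j\|_\hs^2\le Cd(1)$, and (\ref{gap}) gives $E\|A_i-J_i(1)\|^2_\hs\le Cd(1)$. It remains to note that $\ell_i-E[\ell_i|X]=(J_i(1)-A_i)W_i^1+\sum_{k\ge2}\rho_{i,k}$.
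\end{proof}

\subsection{Control of the defect}

Lemma~\ref{Hermite} still allows $Y_i^a$ to consist of many separate Gaussian lumps, as for a lattice, with $\ell_i$ acting as the label of the lump. The defect is large at the noise levels where such lumps merge. We now show that merging has a proportional cost in $\delta$. Any two labels determine the third. A count of information then forces the unresolved parts of the labels to be almost uncorrelated, and three uncorrelated vectors that satisfy a linear relation must vanish. From now on $V=V_1+V_2+V_3$.

\begin{lemma}\label{window}
Let $X$ be regular, $0<\theta\le1/2$ and $a'=1-\theta$. Put $v=V(1,4)$ and
\[
\eta^2=\theta v+V(a',1)+\theta^{-2}\Big(d(a')+d(1)+\int_1^4d(b)\,\d b\Big).
\]
Then $V(1,2)\le C(\eta^2+v^{3/4}\eta^{1/2})$, with $C$ independent of $\theta$.
\end{lemma}

\begin{proof}
Write $J_i=J_i(1)$ and $\ell_i=\rho_i^1+J_iY_i^1$. For $1\le b\le4$ and $h=b-1$, put $\eta_b=\eta+\sqrt{d(b)}$, so that $\int_1^4\eta_b^2\,\d b\le C\eta^2$. Using (\ref{proj}), define
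\begin{align*}
\xi_i^b&=\ell_i-E[\ell_i|Y_i^b]=\rho_i^1-J_i(W_i^b-W_i^1)-(I+hJ_i)\rho_i^b,\\
\zeta_i^b&=(I+hJ_i)^{-1}\xi_i^b .
\end{align*}
By (\ref{Stamvec}) we have $\|\zeta_i^b\|^2=V_i(1,b)$, which is at most $16v$ by (\ref{additive}). Also $I\le I+hJ_i\le4I$. By Lemma~\ref{Hermite}, replacing $J_i$ by $J_1$ in the second expression of $\xi_i^b$ changes it by at most $C\sqrt{d(1)}$, because $W_i^b-W_i^1$ and $\rho^b_i$ have covariance at most $3I$. Since $\sum\alpha_iW_i=0$ and $\|\sum\alpha_i\rho_i^b\|^2\le Cd(b)$, we get
\begin{equation}\label{relation}
\Big\|\sum_i\alpha_i\xi_i^b\Big\|\le C\eta_b .
\end{equation}

\emph{Step 1: observing the labels.} Let $\bar\ell_i=E[\ell_i|Y_i^{a'}]=E[\ell_i|X,W^{a'}]$, a smooth function of $Y_i^{a'}$. Bessel's inequality in the variable $W_i^1-W_i^{a'}$ and Lemma~\ref{Hermite} give
\begin{equation}\label{smooth}
\theta\,E\|\nabla\bar\ell_i\|_\hs^2\le\|\ell_i-\bar\ell_i\|^2\le Cd(1).
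\end{equation}
Put $U_i=\theta^{-1/2}\bar\ell_i+N^{(i)}$, with new independent standard Gaussian vectors $N^{(i)}$. Call $O$ \emph{admissible for $k$} if it is a function of $U_1,U_2,U_3$ and of the path $(Y^b_{k\perp})_{b\ge a'}$. The increments of $W_k$ after time $a'$ are then independent of $(Y_k^{a'},O)$. For $b\ge a'$ put
\[
\Ex_k(b|O)=\tr[J_k(b|O)-J_k(b)]=\|\rho^b_{k,O}-\rho_k^b\|^2 .
\]
For the largest admissible $O$, Bayes' formula gives
\[
\rho_{k,O}^{a'}=\sigma_k^{a'}+\theta^{-1/2}\sum_i(\omega_k^t\omega_i)(\nabla\bar\ell_i)^tN^{(i)} ,
\]
so $\Ex_k(a'|O)\le C\eta^2$ by (\ref{smooth}). We now apply (\ref{Stam}) and (\ref{additive}), recalling that the gradient of $\tr\Phi_h$ is at most $I$. For every admissible $O$ this yields
\begin{equation}\label{excess}
\Ex_k(b|O)\le V_k(1,b)+C\eta^2,\qquad a'\le b\le4,
\end{equation}
where $V_k(1,b)$ is read as $0$ when $b\le1$. For $b\ge1$, (\ref{proj}) gives
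\[
\rho^b_{k,O}-\rho^b_k-E[\zeta_k^b|Y_k^b,O]=(I+hJ_k)^{-1}E[\rho^1_{k,O}-\rho_k^1\,|\,Y_k^b,O].
\]
The right-hand side is bounded by (\ref{excess}) at level $1$. Therefore
\begin{equation}\label{compare}
\Big|\sqrt{\Ex_k(b|O)}-\big\|E[\zeta^b_k|Y_k^b,O]\big\|\Big|\le C\eta,\qquad1\le b\le4 .
\end{equation}

\emph{Step 2: upper bound on the information in two labels.} For $i\ne j$ put
\[
I_{ij}=I(U_i,U_j;Y^{a'}|Y^4),\qquad O_{ij}=(U_j,Y^4_{i\perp}),\qquad g_{ij}(b)=\Ex_i(b|O_{ij}).
\]
By the chain rule, and since $H(U_j|Y^4)\le H(U_j|Y_j^4)$,
\[
I_{ij}\le I(U_j;Y_j^{a'}|Y_j^4)+I(U_i;Y_i^{a'}|Y_i^4,O_{ij}).
\]
By (\ref{deBruijn}), the two terms on the right are
\[
\frac12\int_{a'}^4\Ex_j(b|U_j)\,\d b\qquad\mbox{and}\qquad\frac12\int_{a'}^4\big[\Ex_i(b|U_i,O_{ij})-g_{ij}(b)\big]\d b .
\]
So (\ref{excess}) gives $I(U_j;Y_j^{a'}|Y_j^4)\le C(v+\eta^2)$ and
\begin{equation}\label{upper}
2I_{ij}\le\int_1^4\big[V_i(1,b)+V_j(1,b)-g_{ij}(b)\big]\d b+C\eta^2 .
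\end{equation}

\emph{Step 3: lower bound.} Since $\theta(v+\eta^2)\le2\eta^2$, (\ref{mmse}) and (\ref{smooth}) show that $\ell_j$ is within $C\eta$ of a function of $(U_j,Y_j^4)$. The increment $Y_j^4-Y_j^b$ is independent of $(\ell_j,U_j,Y_j^b)$. It follows that
\begin{equation}\label{decode}
\xi_j^b\ \mbox{ is within $C\eta$ of a function of }(U_j,Y_j^b),\qquad1\le b\le4 .
\end{equation}
By (\ref{relation}), each of the \emph{three} vectors $\zeta_k^b$ is then within $C\eta_b$ of a function of $(U_i,U_j,Y^b)$. Hence (\ref{compare}) gives
\[
\Ex_k(b|U_i,U_j,Y^b_{k\perp})\ge V_k(1,b)-C\eta_b\sqrt v,\qquad k=1,2,3.
\]
Conditioning on $(U_i,U_j)$ increases the trace of the Fisher matrix of the full vector $Y^b$ by exactly $\sum_kc_k\Ex_k(b|U_i,U_j,Y^b_{k\perp})-d(b)$. So (\ref{deBruijn}), applied in $\Rset^{2n}$, yields
\begin{equation}\label{lower}
2I_{ij}\ge\int_1^4\sum_kc_kV_k(1,b)\,\d b-C(\eta\sqrt v+\eta^2).
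\end{equation}
Average (\ref{upper}) and (\ref{lower}) over the cyclic permutations $(i,j,k)$ of $(1,2,3)$, with weights $1-c_k$. These weights have sum $1$, and $\sum(1-c_k)(V_i+V_j)=\sum c_kV_k$. The defects cancel, and we are left with
\begin{equation}\label{gsmall}
\int_1^4(g_{12}+g_{23}+g_{31})\,\d b\le C(\eta\sqrt v+\eta^2).
\end{equation}

\emph{Step 4: decorrelation.} The increment $Y_i^4-Y_i^b$ is independent of $(\zeta_i^b,Y_i^b,O_{ij})$. So (\ref{compare}) gives $\|E[\zeta_i^b|Y_i^b,Y^4,U_j]\|\le\sqrt{g_{ij}(b)}+C\eta$. Together with (\ref{decode}) at level $4$, this implies
\[
|\langle\xi_i^b,\xi_j^4\rangle|\le C\sqrt v\,\big(\sqrt{g_{ij}(b)}+\eta\big).
\]
Next, $\xi_j^4-\xi_j^b$ is a function of $(Y^b,Y^4)$, with norm at most $C\sqrt v$. By (\ref{compare}) with $O=Y^b_{i\perp}$, we have $\|E[\zeta_i^b|Y^b,Y^4]\|=\|E[\zeta_i^b|Y^b]\|\le C\eta_b$. Hence
\[
|\langle\xi_i^b,\xi_j^b\rangle|\le C\sqrt v\,\big(\sqrt{g_{ij}(b)}+\eta_b\big).
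\]
Expanding the square in (\ref{relation}), we obtain
\[
V(1,b)\le\sum_i\|\xi_i^b\|^2\le C\eta_b^2+C\sqrt v\,\big(\sqrt{g_{12}+g_{23}+g_{31}}+\eta_b\big).
\]
For $2\le b\le4$ we have $V(1,2)\le4V(1,b)$. We integrate over this range and use (\ref{gsmall}) and the Cauchy--Schwarz inequality. This gives $V(1,2)\le C(\eta^2+\eta\sqrt v+v^{3/4}\eta^{1/2})$, where the middle term is at most the sum of the other two.
\end{proof}

\begin{theorem}\label{total}
If $X$ is regular, then $\displaystyle\int_0^\infty V(a,2a)\,\d a\le C\delta(X)$.
\end{theorem}

\begin{proof}
Call this integral $T$. It is finite, because $V_i(a,2a)$ is at most $\tr J_i(0)$ and also at most $\tr\Cov X_i/a^2$. Apply Lemma~\ref{window} to $X/\sqrt a$. By homogeneity,
\[
V(a,2a)\le C\big(\eta(a)^2+v(a)^{3/4}\eta(a)^{1/2}\big),
\]
where $v(a)$ and $\eta(a)$ are defined as before, with all noise levels multiplied by $a$.

By (\ref{additive}), $\int v\le2T$. The interval $[a,2a]$ contains at least $c/\theta$ consecutive intervals whose endpoints have ratio $1-\theta$. By (\ref{additive}) again, their defects add up to at most $4V(a,2a)$. Integrating in $a$ gives $\int V((1-\theta)a,a)\,\d a\le C\theta T$. With (\ref{intd}), we find
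\[
\int\eta^2\le C\big(\theta T+\theta^{-2}\delta(X)\big).
\]
H\"older's inequality gives $T\le C\int\eta^2+CT^{3/4}(\int\eta^2)^{1/4}$, and so $T\le C\int\eta^2$. We conclude by taking for $\theta$ a small constant.
\end{proof}

\subsection{Construction of the Gaussian}

\begin{proof}[Proof of Theorem~\ref{invYoung}]
Take $X$ from Lemma~\ref{coupling}. By data processing, $D_\kl(X_1\|\mu_1*\gamma_{a_0})\le CK$. Put $L=n+R^2/a_0$ and $K'=K\log(2+L/K)$.

\emph{The covariance.} Let $J_Q$ be the Fisher matrix of $X_1$ plus an independent Gaussian vector with covariance $Q$. Then $(\Cov X_1+Q)^{-1}\le J_Q\le(a_0I+Q)^{-1}$. So the continuous map $Q\mapsto J_Q^{-1}-Q$ sends the compact convex set $\{a_0I\le Q\le\Cov X_1\}$ into itself. Let $Q$ be a fixed point, given by Brouwer's theorem, and change coordinates by $I_2\otimes Q^{-1/2}$. Only the first marginal matters from now on, so we drop the index $1$. In the new coordinates,
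\[
J(1)=I/2,\qquad\tr J(0)\le L,\qquad\tr\Cov X\le L .
\]

\emph{The entropy.} By (\ref{Stam}), $J(a)\le I/(1+a)$ for $a\ge1$, and $J(a)\ge I/(1+a)$ for $a\le1$. Put $\varphi(a)=|\tr J(a)-n/(1+a)|$. Write an eigenvalue of $J(a)$ as $1/(s+a)$; the map $\Phi_{b-a}$ sends it to $1/(s+b)$. For $s\ge1$ the function $(s-1)/(s+a)$ is nonincreasing in $a$. For $0\le s\le1$ the function $a(1-s)/(s+a)$ is nondecreasing in $a$. Summing over the eigenvalues gives
\begin{align*}
(1+b)\varphi(b)&\le(1+a)\varphi(a)+(1+b)V(a,b),&&1\le a\le b,\\
a(1+a)\varphi(a)&\le b(1+b)\varphi(b)+b(1+b)V(a,b),&&a\le b\le1 .
\end{align*}
If $a\le b\le2a$, then (\ref{additive}) gives $bV(a,b)\le C\int_{a/2}^aV(t,4t)\,\d t$. Start from $\varphi(1)=0$ and proceed by steps of ratio $2$, the last step being possibly shorter. Theorem~\ref{total} then gives
\begin{equation}\label{phi}
a\,\varphi(a)\le CK\qquad\mbox{for all }a>0 .
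\end{equation}
In addition, $\varphi(a)\le L$ for $a\le1$ and $\varphi(a)\le L/a^2$ for $a\ge1$. Hence $\int_0^\infty\varphi\le CK'$. Integrating de Bruijn's identity from infinity, we obtain
\begin{equation}\label{entropy}
\Big|H(Y^a)-\frac n2\log\big(2\pi e(1+a)\big)\Big|\le CK'\qquad\mbox{for all }a\ge0 .
\end{equation}

\emph{The center.} By (\ref{intd}) there is $b\in[1,2]$ with $d(b)\le CK$. Put
\[
\kappa=\frac1{1+b},\qquad\ell=\rho^b+\kappa Y^b,\qquad\lambda=E[\ell|X],\qquad U=\lambda+N,
\]
with a new standard Gaussian vector $N$. Since $\|J(b)-\kappa I\|_\hs^2\le\varphi(b)$, Lemma~\ref{Hermite} and (\ref{phi}) give $\|\ell-\lambda\|^2\le CK$. So $I(U;X|Y^b)\le CK$ by (\ref{mmse}). By (\ref{deBruijn}) and (\ref{phi}), there is $a\in[1/2,1]$ with
\begin{equation}\label{JU}
\tr J(a|U)\le\frac n{1+a}+CK .
\end{equation}
We apply the isoperimetric inequality $H\ge\frac n2\log(2\pi en/\tr J)$ of \cite{DCT} conditionally on $U$. With Jensen's inequality it gives $H(Y^a|U)\ge\frac n2\log(2\pi e(1+a))-CK$. In view of (\ref{entropy}),
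\[
I(U;X)\le I(U;Y^a)+I(U;X|Y^b)\le CK' .
\]
By (\ref{mmse}), the estimate $\hat\lambda=E[\lambda|U]$ therefore satisfies $\|\ell-\hat\lambda\|^2\le CK'$.

From (\ref{JU}), (\ref{Stam}) and the concavity of $\Phi_{b-a}$ we get $\tr J(b|U)\le n\kappa+CK$. Hence $\|\rho^b_U-\rho^b\|^2\le CK$. Now $\rho_U^b$ is orthogonal to the functions of $U$, and $\rho^b_U-\rho^b$ is orthogonal to the functions of $Y^b$. Thus
\[
|\langle\rho^b,\hat\lambda\rangle|=|\langle\rho^b-\rho_U^b,\hat\lambda-\ell\rangle|\le CK',\qquad|\langle\rho^b,\ell\rangle|=\varphi(b)\le CK .
\]
It follows that $\|\kappa Y^b-\hat\lambda\|^2=\|\ell-\hat\lambda-\rho^b\|^2\le n\kappa+CK'$. Put $m=\hat\lambda/\kappa$. As $W^b$ is independent of $(X,U)$, we conclude that $\|X-m\|^2\le n+CK'$.

Let $\nu_U$ be the conditional pdf of $X$ given $U$. By (\ref{entropy}) at $a=0$,
\[
E\,D_\kl\big(\nu_U\|\gamma_1(\cdot-m)\big)=\frac n2\log(2\pi)+\frac12\|X-m\|^2-H(X)+I(U;X)\le CK'.
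\]
Back in the original coordinates, $E\,D_\kl(\nu_U\|\mu_1*\gamma_{a_0})\le CK+I(U;X)\le CK'$. Some value of $U$ provides the required $\nu$ and $\gamma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Asymptotic cases of equality}\label{sec:asym}

In this section $1<p\le4/3$.

\begin{theorem}\label{main}
Let $1<p\le4/3$ and $K\ge1$. Suppose that $0\ne\Psi\in L^p(\Rset^n)$ vanishes outside $B_R$ and that
\begin{equation}\label{hyp}
\|\widehat\Psi\|_{L^q(B_{R'})}\ge e^{-K}\,\B\,\|\Psi\|_p .
\end{equation}
Put $\Lambda=\log(2+(n+RR')/K)$. Then, with $C$ depending only on $p$,
\[
\mathrm{(a)}\quad\G(|\Psi|)\ge e^{-CK\Lambda},\qquad\qquad\mathrm{(b)}\quad\G(\Psi)\ge e^{-CK\Lambda^3}.
\]
\end{theorem}

The two parts are proved in the next two subsections.

\subsection{The modulus of the wave packet}

\begin{lemma}\label{modulus}
Let $K\ge1$ and $\varepsilon>0$. Suppose that $f$ vanishes outside $B_R$, that $\|f\|_p\le1$, and that $\|e^{-\varepsilon|u|^2/2}\widehat f\|_q\ge e^{-K}\B$. Then there is a Gaussian pdf $\gamma$ with
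\[
\int|f|\,\gamma^{1/q}\ge\exp\Big(-CK\log\Big(2+\frac{n+R^2/\varepsilon}K\Big)\Big).
\]
\end{lemma}

\begin{proof}
Put $M=2+(n+R^2/\varepsilon)/K$ and $R_1^2=8\varepsilon(n+K)$. The mass of $\gamma_\varepsilon$ outside $B_{R_1}$ is at most $2^{n/2}e^{-2(n+K)}\le e^{-K}/2$. So $g=f*(\gamma_\varepsilon\mathbf 1_{B_{R_1}})$ vanishes outside $B_{R+R_1}$ and satisfies
\[
e^{-K}/2\le\|\widehat g\|_q/\B\le\|g\|_p\le1 .
\]
Let $\mu=|g|^p/\|g\|_p^p$ and $a=\varepsilon\min(1,K/n)$. Then $(n+(R+R_1)^2/a)/K\le CM^2$. Lemma~\ref{reduction}, Theorem~\ref{invYoung} and Jensen's inequality give $\nu$ and a Gaussian pdf $\gamma'$ with
\[
\int(\mu*\gamma_a)^{1/p}\gamma'^{\,1/q}\ge\exp\Big(-\frac{D_\kl(\nu\|\mu*\gamma_a)}p-\frac{D_\kl(\nu\|\gamma')}q\Big)\ge M^{-CK}.
\]
By Minkowski's inequality and a Gaussian computation,
\[
(|g|^p*\gamma_a)^{1/p}\le|f|*(\gamma_\varepsilon^p*\gamma_a)^{1/p}=(1+pa/\varepsilon)^{n/2q}\,|f|*\gamma_{\varepsilon+pa}\le e^K|f|*\gamma_{\varepsilon+pa}.
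\]
Hence $\int|f|\,(\gamma_{\varepsilon+pa}*\gamma'^{\,1/q})\ge M^{-CK}$. The function in parentheses is a positive Gaussian with $L^q$ norm at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Normalize $\|\Psi\|_p=1$ and take $\varepsilon=K/R'^2$. Then $e^{-\varepsilon|u|^2/2}\ge e^{-K}$ on $B_{R'}$, so Lemma~\ref{modulus} applies with $2K$ in place of $K$. Its logarithm is at most $C\Lambda$.
\end{proof}

\subsection{The phase of the wave packet}

Define $r\in(2,4]$ by $\frac1r=\frac1p-\frac12=\frac12-\frac1q$. In this subsection $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\Rset^n)$. We write $\|v\|_*$ for the supremum of $|\langle v,G\rangle|$ over the Gaussians with $\|G\|_2=1$.

\begin{lemma}\label{Mehler}
Let $\phi,\chi$ be positive Gaussians with $L^r$ norms at most $1$, and let $Sh=\B^{-1}\chi\,\widehat{\phi h}$. There is $\vartheta=\vartheta(p)<1$ such that, for $\|v\|_2\le1$ and all integers $s\ge2$,
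\[
\|S^*v\|_2^{2s}\le\|v\|_*^2\,\exp(Cn\vartheta^s).
\]
\end{lemma}

\begin{proof}
We may assume that both norms equal $1$. Translations, modulations and linear changes of variables preserve the class of Gaussians. Using them, we reduce $S$ to a tensor product of $n$ one-dimensional operators $S_j$ of the same kind, with centered weights.

The kernel of $S_jS_j^*$ is a positive multiple of $\exp(-\alpha(u^2+u'^2)-\beta(u-u')^2)$, with $\alpha,\beta>0$. By Mehler's formula its eigenvalues are $\lambda z^k$, $k\ge0$, with $0<z<1$, and its powers have kernels of the same form. The factor $e^{-\beta(u-u')^2}$ is an average of the functions $e^{\imath y(u-u')}$. So such a kernel is a positive mixture of orthogonal projections on Gaussians, and the same holds for $(SS^*)^s$. By Jensen's inequality,
\[
\|S^*v\|_2^{2s}\le\langle v,(SS^*)^sv\rangle\le\|v\|_*^2\prod_j\tr(S_jS_j^*)^s .
\]
The inequalities of H\"older and Beckner give $\lambda\le1$. The Schatten $r$-norm of $h\mapsto\chi\widehat{\phi h}$ is at most $(2\pi)^{-1/r}\|\phi\|_r\|\chi\|_r$ \cite[Theorem 4.1]{Sim}. As $r\le4$, this gives $\tr(S_jS_j^*)^2\le C$. Since $(\lambda z)^k\le\lambda z^k$ for $k\ge1$, we get $\sum_{k\ge1}(\lambda z)^{2k}\le C$, and so $\lambda z\le\vartheta<1$. Hence $\tr(S_jS_j^*)^s\le1+C\vartheta^{s-2}$.
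\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\|\Psi\|_p=1$ and $\varepsilon=K/R'^2$.

\emph{A Gaussian weight in momentum.} Let $g$ be the positive multiple of $\overline{\widehat\Psi}\,|\widehat\Psi|^{q-2}\mathbf 1_{B_{R'}}$ with $\|g\|_p=1$. Then $\int\Psi\widehat g=\int\widehat\Psi g\ge e^{-K}\B$. So $g$ satisfies (\ref{hyp}) with $R$ and $R'$ exchanged. Put $\mu=|g|^p$. Part (a) gives a Gaussian pdf $\gamma$ with $\int\mu^{1/p}\gamma^{1/q}\ge e^{-CK\Lambda}$.

The function $t\mapsto\log\int\mu^t\gamma^{1-t}$ is convex and vanishes at $t=1$. As $2/q<1/p$, it follows that $\int\mu^{2/q}\gamma^{2/r}\ge e^{-CK\Lambda}$. Define
\[
Tf=\B^{-1}\chi\widehat f,\qquad\chi=\gamma^{1/r}e^{-\varepsilon|u|^2/2}.
\]
We have shown that $\|T\Psi\|_2\ge e^{-K_1}$, with $K\le K_1\le CK\Lambda$. Moreover, H\"older's inequality gives $\|Tf\|_2\le\B^{-1}\|e^{-\varepsilon|u|^2/2}\widehat f\|_q$ for every $f$.

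\emph{Decomposition in position.} We remove pieces one at a time, as in \cite{Chr14}. Let $f$ be a restriction of $\Psi$ with $\|Tf\|_2>e^{-K_1}/4$. Lemma~\ref{modulus} gives a Gaussian pdf $\gamma'$ with $\int|f|\gamma'^{\,1/q}\ge m$, where $m=e^{-CK\Lambda^2}$. Put $M=(2/m)^{q/p}$ and $A=\{|f|\le M\gamma'^{\,1/p}\}$. The complement of $A$ contributes at most $M^{-p/q}=m/2$ to this integral, so $\|f\mathbf 1_A\|_p\ge m/2$. We remove $f\mathbf 1_A$ and repeat, starting from $f=\Psi$. The process stops after at most $(2/m)^p$ steps.

Each removed piece has the form $\gamma'^{\,1/r}h$ with $\|h\|_2\le M$. Its image under $T$ is $Sh$, with $S$ as in Lemma~\ref{Mehler}. Choose an integer $2\le s\le C\Lambda$ with $n\vartheta^s\le K$. For $\|v\|_2\le1$ we obtain
\[
|\langle T\Psi,v\rangle|\le e^{-K_1}/4+e^{CK\Lambda^2}\|v\|_*^{1/s}.
\]
Hence there is $\beta=e^{-CK\Lambda^3}$ such that $|\langle T\Psi,v\rangle|\le e^{-K_1}/2$ whenever $\|v\|_2\le1$ and $\|v\|_*\le\beta$.

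\emph{Conclusion.} Start from $v=T\Psi/\|T\Psi\|_2$. As long as some normalized Gaussian $G$ has $|\langle v,G\rangle|>\beta$, subtract from $v$ its projection on $G$. The squared moduli of the coefficients have sum at most $1$. So the process stops, and the moduli have sum at most $1/\beta$. One of these Gaussians must therefore satisfy $|\langle T\Psi,G\rangle|\ge\beta e^{-K_1}/2$. Finally, $\langle T\Psi,G\rangle=\int\Psi G'$, where $G'=\B^{-1}\widehat{\chi\overline G}$ is a Gaussian with $\|G'\|_q\le\|\chi G\|_p\le1$.
\end{proof}

\subsection{Characterization of the localized asymptotic minimizers}

\begin{theorem}\label{asym}
Let $1<p\le4/3$, and let $\Psi_n\in L^2\cap L^p(\Rset^n)$ be normalized wave packets. Assume that there are $c>0$ and radii with $R_nR_n'=O(n)$ such that
\[
\|\Psi_n\|_{L^p(\Rset^n\setminus B_{R_n})}\le e^{-cn}\|\Psi_n\|_p,\qquad\|\widehat\Psi_n\|_{L^q(B_{R_n'})}\ge e^{-o(n)}\|\widehat\Psi_n\|_q .
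\]
Then $U_p(\Psi_n)\to b_p$ if and only if $\G(\Psi_n)\ge e^{-o(n)}$.
\end{theorem}

\begin{proof}
Sufficiency follows from (\ref{deficit}) and Lemma~\ref{easy}. Conversely, suppose that $\Delta(\Psi_n)=o(n)$. By Beckner's inequality the tail of $\Psi_n$ is negligible, so $\Psi_n\mathbf 1_{B_{R_n}}$ satisfies (\ref{hyp}) with $1\le K_n=o(n)$. Then $K_n\log^3(2+O(n)/K_n)=o(n)$, and Theorem~\ref{main}(b) applies. Restoring the tail changes the correlation by $O(e^{-cn})$.
\end{proof}

When the index at least $2$ is carried by the position, the same theorem holds with $\Psi_n$ and $\widehat\Psi_n$ exchanged.

\subsection{Discussion}

\subsubsection{Optimality}

Thickened arithmetic progressions are the usual obstruction in such problems \cite{Chr14,EGK}. Here they show that the logarithm is needed.

\begin{theorem}\label{sharp}
For all integers $1\le k\le n$ and $M\ge2$, there is $\Psi\ge0$ satisfying the assumptions of Theorem~\ref{main} with $K=Ck$ and $R=R'=C\sqrt{n+kM^2}$, and such that $\G(\Psi)\le(CM^{-1/q})^k$.
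\end{theorem}

\begin{proof}
On the line, let $f=\sum_{j=0}^{M-1}\mathbf 1_{[jM,jM+1]}$, so that $\|f\|_p=M^{1/p}$. On $[-\pi,\pi]$ we have $|\widehat f(u)|\ge c\,|\sum_je^{\imath jMu}|$. This exceeds $cM$ on a set of measure $c/M$, so $\|\widehat f\|_{L^q[-\pi,\pi]}\ge cM^{1/p}$.

Let $\gamma$ be a Gaussian pdf with standard deviation $s$. The integral of $\gamma^{1/q}$ over a unit interval is at most $1$. By unimodality, $\int f\gamma^{1/q}\le C(1+s^{1/p}/M)$. We also have $\int f\gamma^{1/q}\le CMs^{-1/q}$. Using the first bound for $s\le M^2$ and the second otherwise, we get $\G(f)\le CM^{-1/q}$.

Let $\Psi$ be the tensor product of $k$ copies of $f(M\,\cdot)$ and of a standard Gaussian in $n-k$ variables, truncated at radius $C\sqrt n$. The assumptions hold with the stated parameters. For nonnegative functions, the supremum in (\ref{Gdef}) can be restricted to positive Gaussians. Their sections and partial $L^q$ norms are again Gaussians, so $\G(f_1\otimes f_2)\le\G(f_1)\G(f_2)$. This gives the bound on $\G(\Psi)$.
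\end{proof}

When $M$ is large and $M^2\ge n/k$, these examples have $-\log\G(\Psi)\ge cK\Lambda$. So Theorem~\ref{main}(a) is optimal up to the constant. Now let $M\to\infty$ slowly with $n$, and take $k=\lceil n/\log M\rceil$. We obtain asymptotic minimizers with $\G(\Psi_n)\le e^{-cn}$, for which $R_nR_n'/n$ diverges as slowly as we wish. The condition $R_nR_n'=O(n)$ in Theorem~\ref{asym} therefore cannot be relaxed.

\subsubsection{Gaussianization in the R\'enyi divergence sense}

The wave packets studied in \cite{ZV} are square roots of pdfs, $\Psi_n=\sqrt{f_n}$. Let $f_n^{(p)}$ be the escort pdf, proportional to $f_n^{p/2}$, and let $D_\alpha(\mu\|\gamma)=\frac1{\alpha-1}\log\int\mu^\alpha\gamma^{1-\alpha}$ be the R\'enyi divergence. Then
\[
-q\log\G(\Psi_n)=\inf_{\gamma\ \mathrm{Gaussian}}D_{1/p}\big(f_n^{(p)}\,\|\,\gamma\big).
\]
Under the assumptions of Theorem~\ref{asym}, the bound is thus reached exactly when this divergence is $o(n)$. A Gaussianization does take place, but it concerns the escort pdf and a divergence of order less than one. Such a divergence only requires a subexponential fraction of the mass to look Gaussian. For instance, if $f_n^{(p)}=(\gamma_1+\gamma_2)/2$, then $\G(\Psi_n)\ge2^{-1/p}$, whereas $\inf_\gamma D_\kl(f_n^{(p)}\|\gamma)$ is of order $n$. This is consistent with the finding of \cite{ZV} that the Kullback--Leibler divergence does not account for the phenomenon.

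%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Concluding remarks}

When one R\'enyi index is at least $2$, a localized wave packet can approach the uncertainty bound only by having a subexponential correlation with a Gaussian. The underlying estimate holds at every scale $K\ge1$ of the deficit, with a constant independent of the dimension, and it is optimal for nonnegative wave packets.

Three points are not settled here. First, for $4/3<p<2$ the condition $\G(\Psi_n)\ge e^{-o(n)}$ is still sufficient, but Lemma~\ref{reduction} is unavailable and we have not proved necessity. Second, we do not know whether $\Lambda^3$ can be replaced by $\Lambda$ in Theorem~\ref{main}(b). Third, Theorem~\ref{sharp} shows that a description of the asymptotic minimizers without localization must include arithmetic progressions in $o(n)$ directions. The constant in Theorem~\ref{total} does not depend on any localization, so that estimate may serve as a starting point.

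\end{document}
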